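# How Much of the Sample-Risk Premium Can a Policy Avoid?

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a data-driven policy is scored by conditional value-at-risk (CVaR) over both its training sample and the future outcome, its regret is the sum of a post-sample regret and a sample-risk premium. Besbes and Rieger (2026a) found the orders of both terms for scalar policies whose rescaled errors have a nondegenerate limit. When a moving atom sits at the tail cutoff, the premium dominates and sample average approximation (SAA) has regret $\Theta(n^{-1/2})$.

We strengthen their smooth and atomic theorems to inequalities valid for every policy, sample size and action dimension, and we remove their isolation assumption for convex losses. We then find the optimal rates in the scalar atomic regime. For $\varepsilon_n\downarrow0$, regret $O(\varepsilon_n)$ is attainable at almost every oracle action if and only if $\sum_n\sqrt{\log n/(n^3\varepsilon_n)}<\infty$. The best such rate is $n^{-1}(\log n)^{3+o(1)}$, and a policy attaining it has a vanishing premium share. For $1/2<\beta<1$, the smallest possible Hausdorff dimension of the set where regret is not $O(n^{-\beta})$ is exactly $\beta$. A second policy comes arbitrarily close to the rate $n^{-1}\log n$ at every distribution in the regime, along sample sizes of density one.

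**Keywords:** combined-risk regret, conditional value-at-risk, rounding, optimal rates

## 1 Introduction

Consider a chain that applies one ordering rule in many similar stores, each with its own sales history. The orders differ because the histories differ, and this variation appears in the tail of the pooled losses. Besbes and Rieger (2026a), hereafter BR, call its contribution to CVaR the *sample-risk premium*. The rest of the regret, the *post-sample regret*, measures the average quality of the selected actions.

Their main theorems concern a policy whose error is $r_nZ_n$, where $Z_n$ has a nondegenerate limit. If the loss has a density at the cutoff, both components have order $r_n^2$. If it has a moving atom there, as in the newsvendor, the premium has order $r_n$. SAA therefore has regret of order $n^{-1}$ in the first case and $n^{-1/2}$ in the second.

A policy need not have such a limit. It can accept a larger error in order to return the same action on almost all samples. This raises three questions. What does an arbitrary policy pay? Can any policy beat $n^{-1/2}$ in the atomic regime? If so, by how much, and at which distributions?

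### 1.1 Main contributions

*Both components for every policy.* Theorems 3.1 and 3.3 approximate the two components with sharp leading coefficients and with error bounds that are uniform over policies. They allow vector actions and need no limit law or global Lipschitz condition. BR's Theorems 3.4 and 3.5 follow as special cases. For convex losses, the atom need only exist at the oracle action.

*The optimal almost-everywhere rate.* Theorem 4.3 gives an exact series test for the attainable rates. For example,

$$\frac{(\log n)^3(\log\log n)^{b}}{n}$$

is attainable at almost every oracle action if and only if $b>2$. The upper bound holds under BR's hypotheses for SAA, and the policy does not know the distribution. The lower bound covers all randomized policies. In BR's uniform newsvendor, the premium's share of regret tends to one under SAA and to zero under our policy.

*The unavoidable exceptions.* Theorem 4.4 shows that no policy has regret $o(n^{-1/2})$ everywhere, and it gives the exact dimension of the exceptional set for each intermediate exponent. Theorem 4.5 moves the exceptions from the distributions to a sparse set of sample sizes.

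### 1.2 Related literature

**Combined risk.** The criterion is the total CVaR of Lu et al. (2015). The decomposition, the two regimes and their scalar coefficients are due to BR. Their Lemma A.4 bounds the premium at a fixed sample size through the dispersion of the cutoff, and our smooth theorem refines that argument. The main additions in Section 3 are the treatment of atoms that are not isolated and an error bound in terms of the action's own dispersion. Besbes and Rieger (2026b) obtain the minimax rate $n^{-1/4}$ for the newsvendor, where the worst distribution may change with $n$. Here the distribution stays fixed.

**Rounding and replicability.** Impagliazzo et al. (2022) and Dixon et al. (2023) make estimates replicable by rounding them, and they prove lower bounds by varying the distribution continuously. We borrow both ideas. Randomized rounding relies on a seed shared between runs. Combined risk charges for a policy's randomization, so our grids are deterministic. The median of independent estimates is a classical device (Nemirovsky and Yudin 1983, Jerrum et al. 1986).

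**Bias and dispersion.** Derumigny and Schmidt-Hieber (2023) show that small worst-case bias forces large worst-case mean absolute deviation. Our inequality (B.2) is their Lemma 3.1, up to a constant. We chain it along a family of distributions to obtain whole intervals of large regret.

**Exceptional sets.** Cover (1973) decides whether a mean is rational, outside a null set of means. The preprint arXiv:2612.45222 studies the exceptional sets of such tests and their dimensions. Our series test and dimension formula are modeled on the theorems of Khintchine and Jarník–Besicovitch, and they use standard methods from that subject (see Harman 1998).

## 2 Problem Formulation

Fix $\delta\in(0,1)$, a Borel action set $\mathcal X\subseteq\mathbb R^d$, a jointly measurable loss $c$, and an outcome $\xi\sim F$.

**CVaR.** For integrable $Y$,

$$\mathrm{CVaR}_\delta[Y]=\min_t\Big\{t+\frac{\mathbb E(Y-t)^+}{1-\delta}\Big\},\tag{2.1}$$

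and the lower $\delta$-quantile attains the minimum (Rockafellar and Uryasev 2002, Theorem 10). In particular, CVaR is $(1-\delta)^{-1}$-Lipschitz in $L^1$. Write $Q(x)$, $q(x)$ and $G_x$ for the CVaR, the lower $\delta$-quantile (the *cutoff*) and the distribution function of $c(x,\xi)$.

**Assumption 2.1 (Maintained conditions).** There is a constant $C$ with $\mathbb E|c(x,\xi)|\le C(1+|x|^2)$ on $\mathcal X$. The function $Q$ is minimized at an interior point $x^*=x_F^*$, and

$$Q(x^*+h)=Q(x^*)+\tfrac12h^\top Hh+o(|h|^2)$$

with $H$ positive definite.

Put $q^*=q(x^*)$ and $c^*=c(x^*,\xi)$. The oracle action $x^*$ is *well separated* if $\inf_{|x-x^*|\ge r}Q(x)>Q(x^*)$ for every $r>0$.

**Policies and regret.** A *random action* is a square-integrable, $\mathcal X$-valued variable $X$ independent of $\xi$. Its regret and the two components are

$$\mathcal R=\mathrm{CVaR}_\delta[c(X,\xi)]-Q(x^*),\qquad \mathrm{PS}=\mathbb EQ(X)-Q(x^*),\qquad \mathrm{SR}=\mathcal R-\mathrm{PS}.$$

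Integrating the derivative of the objective in (2.1) gives

$$\mathrm{SR}=\min_t\mathbb E\,e(X,t),\qquad e(x,t)=\frac1{1-\delta}\int_{q(x)}^t\big(G_x(s)-\delta\big)\,ds\ \ge0.\tag{2.2}$$

A policy $\pi$ specifies, for each $n$, a probability kernel from $n$ i.i.d. observations to $\mathcal X$. The regret of its action is $\mathcal R_n(\pi,F)$.

**Error and dispersion.** With $\Delta=X-x^*$, define

$$\mathrm{MSE}=\mathbb E|\Delta|^2,\qquad \mathrm{MAD}=\min_z\mathbb E|X-z|,\qquad T_r=\mathbb E\big[|\Delta|^2\mathbf 1_{\{|\Delta|>r\}}\big].$$

## 3 The two components under an arbitrary policy

Constants in this section may depend on $(c,F,\delta,\mathcal X)$. They do not depend on the random action, and hence not on the policy or the sample size.

### 3.1 A density at the cutoff

**Theorem 3.1 (Smooth regime).** *For every $\eta>0$ there are $r>0$ and $C<\infty$ such that every random action satisfies*

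$$\big|\mathrm{PS}-\tfrac12\mathbb E[\Delta^\top H\Delta]\big|\le\eta\,\mathrm{MSE}+C\,T_r.\tag{3.1}$$

*Suppose in addition that $q$ is differentiable at $x^*$ with gradient $a$. Suppose also that $c(x,\xi)$ has a density $g_x(t)$ for $(x,t)$ near $(x^*,q^*)$, jointly continuous at that point with value $g\in(0,\infty)$. Then $r$ and $C$ can be chosen so that also*

$$\Big|\mathrm{SR}-\frac{g}{2(1-\delta)}\mathrm{Var}(a\cdot X)\Big|\le\eta\,\mathrm{MSE}+C\,T_r.\tag{3.2}$$

Appendix A.1 gives the proof. Inequality (3.1) uses only Assumption 2.1, so it also applies in the atomic regime.

### 3.2 An atom at the cutoff

Let $A=\{c^*=q^*\}$, $p_-=\mathbb P(c^*<q^*)$ and $p_+=\mathbb P(c^*\le q^*)$. A function $\ell$ is *strictly differentiable* at $x^*$, with gradient $a$, if for each $\eta>0$ the function $\ell(x)-a\cdot x$ is $\eta$-Lipschitz on some ball around $x^*$.

**Definition 3.2.** The problem is *atomic with slope $a$* if the following hold.

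1. The atom straddles the tail level: $p_-<\delta<p_+$.
2. $c(x,\xi)\to c^*$ in probability as $x\to x^*$.
3. Some function $\ell$ with $\ell(x^*)=q^*$, strictly differentiable at $x^*$ with gradient $a$, satisfies

$$\lim_{M\to\infty}\limsup_{x\to x^*}\mathbb P\big(A\cap\{|c(x,\xi)-\ell(x)|>M|x-x^*|^2\}\big)=0.\tag{3.3}$$

The atom may thus dissolve as soon as the action moves, provided it spreads only at second order. Define

$$\rho(u)=\frac{(p_+-\delta)u^++(\delta-p_-)(-u)^+}{1-\delta},\qquad W(Y)=\min_t\mathbb E\rho(t-Y).$$

Up to the factor $(1-\delta)^{-1}$, $W$ is BR's weighted absolute deviation.

**Theorem 3.3 (Atomic regime).** *Suppose the problem is atomic with slope $a$. For every $\eta>0$ there is $C<\infty$ such that every random action satisfies*

$$\big|\mathrm{SR}-W(a\cdot X)\big|\le\eta\,\mathrm{MAD}+C\,\mathrm{MSE}.\tag{3.4}$$

Appendix A.2 gives the proof. The first error term measures dispersion about the action's own center. The bound therefore remains informative when the bias is much larger than the dispersion, which Section 4 requires.

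The next result shows that Definition 3.2 includes BR's setting, and that straddling alone suffices for convex losses.

**Proposition 3.4 (Sufficient conditions).** *Suppose $p_-<\delta<p_+$. The problem is atomic under either of the following conditions.*

1. *Condition 2 of Definition 3.2 holds, and BR's isolation limits hold for a $C^1$ function $\ell$ with $\ell(x^*)=q^*$. That is, as $(x,u)\to(x^*,0^+)$,*

$$\mathbb P(c(x,\xi)>\ell(x)+u)\to1-p_+,\qquad \mathbb P(c(x,\xi)\ge\ell(x)-u)\to1-p_-.$$

2. *For some integrable $\lambda(\xi)\ge0$, the map $x\mapsto c(x,\xi)+\lambda(\xi)|x-x^*|^2$ is almost surely convex on a fixed ball around $x^*$.*

*In the first case the slope is $\nabla\ell(x^*)$. In the second it is the gradient of $\mathbb E[c(x,\xi)\mid A]$ at $x^*$.*

Appendix A.3 gives the proof. For an example outside BR's theorem, take $\xi\sim U[0,1]$, $\mathcal X=[0,1]$, $\delta=0.9$ and

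$$c(x,\xi)=x/2-\min(x,\xi)+\xi\,(x-1/20)^2.$$

Here $x^*=1/20$, and direct integration gives $H=11$. The loss is convex, with $p_-=0$ and $p_+=0.95$. It has no atom at any action other than $x^*$, so isolation fails, but Theorem 3.3 applies.

### 3.3 The order of the components

**Corollary 3.5.**

1. *Let $X_n=x^*+r_nZ_n$, where $r_n\downarrow0$, $Z_n\Rightarrow Z$ and $\{|Z_n|^2\}$ is uniformly integrable. Then $\mathrm{PS}/r_n^2\to\frac12\mathbb E[Z^\top HZ]$. In the smooth regime, $\mathrm{SR}/r_n^2\to g\,\mathrm{Var}(a\cdot Z)/(2(1-\delta))$. In the atomic regime, $\mathrm{SR}/r_n\to W(a\cdot Z)$.*
2. *Let $\mathcal X$ be bounded and $x^*$ well separated. Uniformly over all random actions, $\mathrm{PS}\asymp\mathrm{MSE}$. In the smooth regime, $\mathcal R\asymp\mathrm{MSE}$. In the atomic regime with $d=1$ and $a\ne0$,*

$$\mathcal R\asymp\mathrm{MSE}+\mathrm{MAD}.\tag{3.5}$$

Appendix A.4 gives the proof. For $d=1$, $a\neq0$ and nondegenerate $Z$, part 1 recovers BR's Theorems 3.4 and 3.5 together with their coefficients. Part 2 shows that, up to constants, the smooth problem is estimation under squared error. In the atomic problem, bias is charged quadratically and dispersion linearly. We now exploit that difference.

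## 4 Optimal regret in the atomic regime

Fix $c$, $\delta$ and a compact set $\mathcal X\subset\mathbb R$. As in BR, SAA returns a measurable minimizer $x_n^{\rm SAA}$ of the empirical CVaR. Let $\mathcal F$ be the class of distributions for which:

- Assumption 2.1 holds and $x_F^*$ is well separated;
- the problem is atomic with nonzero slope;
- $x_n^{\rm SAA}-x_F^*=O_{\mathbb P}(n^{-1/2})$.

By Proposition 3.4, $\mathcal F$ contains every distribution covered by the atomic case of BR's Proposition 4.2. At those distributions SAA has regret $\Theta(n^{-1/2})$.

Lower bounds require a family over which the oracle action varies.

**Definition 4.1.** A *regular path* is a family $(F_\theta)_{\theta\in\Theta}\subseteq\mathcal F$, indexed by a nondegenerate compact interval, such that $x^*_{F_\theta}=\theta$ and, for some $\kappa>0$,

$$\int\sqrt{dF_\theta\,dF_{\theta'}}\ge e^{-\kappa(\theta-\theta')^2/2}\qquad\text{for all }\theta,\theta'\in\Theta.\tag{4.1}$$

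**Example 4.2 (Newsvendor).** Let $c(x,\xi)=\gamma x-\min(x,\xi)$ on $\mathcal X=[0,1]$, with $0<\gamma<1$. Let $F$ be a distribution on $(0,1)$ with a positive continuous density. The objective is convex, and when $F(x)\le1-\delta$,

$$Q(x)=-(1-\gamma)x+\frac1{1-\delta}\int_0^xF(s)\,ds.$$

Hence $x_F^*=F^{-1}(\alpha)$ with $\alpha=(1-\gamma)(1-\delta)$. Definition 3.2 holds with $p_-=0$, $p_+=1-\alpha$ and $\ell(x)=-(1-\gamma)x$. SAA is an empirical $\alpha$-quantile, so $F\in\mathcal F$.

Every such $F$ lies on a regular path. Take a compact interval $\Theta\subset(0,1)$ around $x_F^*$, and set $F_\theta=F^{\nu(\theta)}$ with $\nu(\theta)=\log\alpha/\log F(\theta)$. The integral in (4.1) is

$$\frac{2\sqrt{\nu\nu'}}{\nu+\nu'}=\frac1{\cosh\big(\frac12\log(\nu/\nu')\big)}\ge e^{-\log^2(\nu/\nu')/8},$$

and $\log\nu$ is Lipschitz on $\Theta$.

### 4.1 Rounded SAA

Let $\varepsilon_n>0$ be a nonincreasing target rate that tends to zero. Put $w_k=\sqrt{k2^{-k}}$, and let $\sigma_k$ be the largest integer power of two not exceeding $\sqrt{\varepsilon_{2^{k+1}}}$. For $2^k\le n<2^{k+1}$, the policy has two steps.

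1. Form $8k+1$ disjoint batches of $\lfloor2^k/(8k+1)\rfloor$ observations. Let $y_n$ be the median of their SAA actions.
2. Round $y_n$ down to the grid $u_n+\sigma_k\mathbb Z$.

If the batches are empty or the result is infeasible, the policy returns a fixed default action. The *fixed-grid* policy takes $u_n=0$. The *moving-grid* policy takes $u_n=\sigma_k(n-2^k)/2^k$. Both are deterministic.

### 4.2 An exact test for almost-everywhere rates

**Theorem 4.3 (Series test).** *Let*

$$\Sigma=\sum_{n\ge2}\sqrt{\frac{\log n}{n^3\,\varepsilon_n}}.$$

1. *If $\Sigma<\infty$, there is a Lebesgue-null set $\mathcal N\subset\mathbb R$, depending only on $(\varepsilon_n)$, such that the fixed-grid policy satisfies*

$$\mathcal R_n=O(\varepsilon_n),\qquad \mathrm{SR}=O(1/n),\qquad \mathrm{SR}/\mathrm{PS}\to0$$

*at every $F\in\mathcal F$ with $x_F^*\notin\mathcal N$. Every rational in $\mathcal N$ is dyadic. At all $F\in\mathcal F$, the regret is $O(\sqrt{\varepsilon_n})$.*

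2. *If $\Sigma=\infty$, then for every regular path and every policy $\pi$,*

$$\limsup_{n\to\infty}\frac{\mathcal R_n(\pi,F_\theta)}{\varepsilon_n}=\infty\qquad\text{for almost every }\theta\in\Theta.$$

Appendix B.3 gives the proof. In part 2, and in the lower bounds below, the policy may know the path.

With $\varepsilon_n=n^{-1}\log^4n$ for large $n$, the fixed-grid policy nearly squares the SAA rate outside $\mathcal N$ and loses at most a factor $\log^2n$ on $\mathcal N$. BR's uniform newsvendor has $x^*=1/20$, which is not dyadic, so the fast rate holds in that example.

### 4.3 The size of the exceptional set

A set is *residual* in $\Theta$ if it contains a countable intersection of dense open subsets. Such a set is dense and uncountable.

**Theorem 4.4 (Exceptional distributions).** *Fix a regular path.*

1. *For every policy, $\limsup_n\sqrt n\,\mathcal R_n(\pi,F_\theta)>0$ on a residual subset of $\Theta$.*
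2. *For $\beta\in(1/2,1)$,*

$$\min_\pi\ \dim_H\big\{\theta\in\Theta:\ \mathcal R_n(\pi,F_\theta)\text{ is not }O(n^{-\beta})\big\}=\beta.$$

*The fixed-grid policy with $\varepsilon_n=n^{-\beta}$ attains the minimum on all regular paths simultaneously.*

Appendix B.4 gives the proof. Part 1 identifies the sense in which the SAA rate is optimal: no faster rate holds at all distributions and all large sample sizes.

### 4.4 Every distribution, at most sample sizes

**Theorem 4.5 (Exceptional sample sizes).**

1. *Suppose $n\varepsilon_n/\log n\to\infty$. At every $F\in\mathcal F$, the moving-grid policy satisfies $\mathcal R_n=O(\varepsilon_n)$ and $\mathrm{SR}/\mathrm{PS}\to0$ along a set of sample sizes of natural density one. This set depends on $F$.*
2. *Fix a regular path and any policy. For almost every $\theta$ and every $M<\infty$, the set $\{n:\mathcal R_n(\pi,F_\theta)>Mn^{-1}\log n\}$ has positive upper density.*

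Appendix B.5 gives the proof.

### 4.5 A summary of the rates

| Oracle actions | Sample sizes | Attainable | Not attainable |
|---|---|---|---|
| All | All large $n$ | $O(n^{-1/2})$, by SAA (BR) | $o(n^{-1/2})$ |
| Outside a set of dimension $\beta\in(\frac12,1)$ | All large $n$ | $O(n^{-\beta})$ | $O(n^{-\beta'})$ with $\beta'>\beta$ |
| Almost all | All large $n$ | $O(\varepsilon_n)$ if $\Sigma<\infty$ | $O(\varepsilon_n)$ if $\Sigma=\infty$ |
| All | Density one | $O(\varepsilon_n)$ if $n\varepsilon_n/\log n\to\infty$ | $O(n^{-1}\log n)$ |

*Table 1. Regret at a fixed distribution in the atomic regime. The SAA entry uses BR's hypotheses. The last column holds on every regular path.*

## 5 Conclusion

At a moving atom, the regret of any scalar policy is comparable to its mean squared error plus its mean absolute deviation. The premium dominates for SAA because its dispersion is as large as its error. Rounding removes nearly all of that dispersion and brings regret within logarithmic factors of $n^{-1}$. The lower bounds determine both the logarithmic cost and the size of the exceptions.

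The rates in Section 4 are asymptotic, with constants that depend on $F$, and they do not say at which sample size rounding overtakes SAA. That question remains open, as do the corresponding optimal rates for vector actions.

## Appendix A. The two components

Write $h=x-x^*$, and let $B_r\subseteq\mathcal X$ be the closed ball of radius $r$ around $x^*$. The letter $C_0$ denotes constants that depend on the problem but not on $\eta$ or $r$. It suffices to prove each inequality for small $\eta$, with $C_0\eta$ in place of $\eta$.

**Lemma A.1 (Truncation).** *Let $X_r=X$ on $\{|\Delta|\le r\}$ and $X_r=x^*$ otherwise. Replacing $X$ by $X_r$ changes each of $\mathrm{PS}$, $\mathrm{SR}$, $\mathbb E[\Delta^\top H\Delta]$, $\mathrm{Var}(a\cdot X)$, $\mathrm{MAD}$ and, in the atomic regime, $W(a\cdot X)$ by at most $C_rT_r$.*

*Proof.* On $\{|\Delta|>r\}$, both $1$ and $|\Delta|$ are at most a constant times $|\Delta|^2$. Assumption 2.1 therefore gives

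$$\mathbb E|X-X_r|+\mathbb E|c(X,\xi)-c(X_r,\xi)|\le C_rT_r.$$

The $L^1$-Lipschitz property of CVaR, applied conditionally on $X$ and then unconditionally, handles $\mathrm{PS}$ and $\mathcal R$, and hence $\mathrm{SR}$. The functionals $W$ and $\mathrm{MAD}$ are also $L^1$-Lipschitz. The claim for the quadratic form is immediate.

Finally, split $a\cdot\Delta=Y_1+Y_2$ over the events $\{|\Delta|\le r\}$ and $\{|\Delta|>r\}$. The variance changes by $\mathrm{Var}(Y_2)-2\,\mathbb EY_1\,\mathbb EY_2$. This is at most $3|a|^2T_r$ in absolute value, since $|\mathbb EY_1|\le|a|r$ and $|\mathbb EY_2|\le|a|T_r/r$. ∎

Truncation does not increase $\mathrm{MSE}$, and $T_r\le\mathrm{MSE}$. It is therefore enough to prove Theorems 3.1 and 3.3 for actions supported on $B_r$, with $r$ chosen according to $\eta$.

We also use the following observation. The function $e(x,\cdot)$ is nonincreasing to the left of $q(x)$ and nondecreasing to its right. If a closed interval $I$ contains $q(B_r)$, the minimum in (2.2) can thus be taken over $I$.

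### A.1 Proof of Theorem 3.1

For small $r$, we have $|Q(x)-Q(x^*)-\frac12h^\top Hh|\le\eta|h|^2$ on $B_r$. This proves (3.1).

For (3.2), let $\eta<1$ and $I=\{t:|t-q^*|\le(|a|+1)r\}$. Shrink $r$ so that, for $x\in B_r$ and $t\in I$,

$$|q(x)-q^*-a\cdot h|\le\eta|h|,\qquad |g_x(t)-g|\le\eta g.$$

Then $q(B_r)\subset I$ and $G_x(q(x))=\delta$. With $b=g/(2(1-\delta))$, equation (2.2) gives

$$(1-\eta)\,b\,(t-q(x))^2\le e(x,t)\le(1+\eta)\,b\,(t-q(x))^2\qquad\text{on }B_r\times I.$$

Taking expectations and minimizing over $I$ yields $|\mathrm{SR}-b\,\mathrm{Var}\,q(X)|\le\eta b\,\mathrm{Var}\,q(X)$.

The standard deviations of $q(X)$ and $a\cdot X$ differ by at most $\eta\sqrt{\mathrm{MSE}}$, and each is at most $(|a|+1)\sqrt{\mathrm{MSE}}$. Hence $|\mathrm{SR}-b\,\mathrm{Var}(a\cdot X)|\le C_0\eta\,\mathrm{MSE}$. ∎

### A.2 Proof of Theorem 3.3

Let $s_0=\min\{\delta-p_-,\,p_+-\delta\}$, and fix $\eta<s_0$.

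**The loss distribution near the cutoff.** Choose $v>0$ with $\mathbb P(0<|c^*-q^*|\le2v)\le\eta/3$, and put $I=[q^*-v,q^*+v]$. By Definition 3.2, there are $M$ and $r$ such that, for every $x\in B_r$, each of the events

$$\{|c(x,\xi)-c^*|>v\},\qquad A\cap\{|c(x,\xi)-\ell(x)|>M|h|^2\}$$

has probability at most $\eta/3$. Shrink $r$ so that, on $B_r$, the points $\ell(x)\pm M|h|^2$ lie in the interior of $I$ and $\psi(x)=\ell(x)-a\cdot x$ is $\eta$-Lipschitz.

Outside these three events, $c(x,\xi)$ lies below $I$ if $c^*<q^*$, above $I$ if $c^*>q^*$, and within $M|h|^2$ of $\ell(x)$ on $A$. Thus, for $s\in I$,

$$\begin{aligned}|G_x(s)-p_+|&\le\eta&&\text{if }s>\ell(x)+M|h|^2,\\ |G_x(s)-p_-|&\le\eta&&\text{if }s<\ell(x)-M|h|^2.\end{aligned}\tag{A.1}$$

Since $\eta<s_0$, it follows that $|q(x)-\ell(x)|\le M|h|^2$. In particular, $q(B_r)\subset I$.

**The threshold problem.** For $t\in I$, split the integral in (2.2) at $\ell(x)$. The part from $q(x)$ to $\ell(x)$ has absolute value at most $M|h|^2$. On the part from $\ell(x)$ to $t$, the bounds (A.1) apply outside a segment of length at most $M|h|^2$. Therefore

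$$\big|e(x,t)-\rho(t-\ell(x))\big|\le\frac{\eta|t-\ell(x)|+2M|h|^2}{1-\delta}\le\frac\eta{s_0}\,\rho(t-\ell(x))+\frac{2M|h|^2}{1-\delta}.$$

Because $\ell(B_r)\subset I$, the function $t\mapsto\mathbb E\rho(t-\ell(X))$ is also minimized in $I$. Taking expectations and minima gives

$$\big|\mathrm{SR}-W(\ell(X))\big|\le\frac\eta{s_0}\,W(\ell(X))+\frac{2M}{1-\delta}\,\mathrm{MSE}.\tag{A.2}$$

**From the cutoff to the action.** Let $z$ attain the minimum defining $\mathrm{MAD}$. We may take $z\in B_r$, because projection onto $B_r$ does not increase its distance to $X$. The functional $W$ is translation invariant and $L^1$-Lipschitz, so

$$|W(\ell(X))-W(a\cdot X)|\le C_0\,\mathbb E|\psi(X)-\psi(z)|\le C_0\eta\,\mathrm{MAD}.$$

Likewise, $W(a\cdot X)\le C_0\,\mathrm{MAD}$. Substituting both bounds in (A.2) proves (3.4). ∎

### A.3 Proof of Proposition 3.4

Put $p=\mathbb P(A)=p_+-p_-$.

**Part 1.** Subtracting the two limits gives $\mathbb P(|c(x,\xi)-\ell(x)|\le u)\to p$. The limit is joint, so we may send $u\downarrow0$ first and obtain $\mathbb P(c(x,\xi)=\ell(x))\to p$.

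Now $c(x,\xi)-\ell(x)$ converges in probability to $c^*-q^*$, which is nonzero off $A$. Hence $\mathbb P(A^c\cap\{c(x,\xi)=\ell(x)\})\to0$. It follows that $\mathbb P(A\cap\{c(x,\xi)\ne\ell(x)\})\to0$, which implies (3.3). A $C^1$ function is strictly differentiable.

**Part 2.** Let $\tilde c=c+\lambda|h|^2$, let $\tilde Q(x)$ be its CVaR, and set $\ell(x)=\mathbb E[\tilde c(x,\xi)\mid A]$. Convexity gives almost-sure continuity at $x^*$, and hence condition 2 of Definition 3.2. Assumption 2.1 gives $\tilde Q(x)\le Q(x^*)+C_0|h|^2$ near $x^*$.

Call a weight $\omega$ *admissible* if $0\le\omega\le(1-\delta)^{-1}$ and $\mathbb E\omega=1$. Since $\mathbb E[\omega Y]=t+\mathbb E[\omega(Y-t)]$ for all $t$, equation (2.1) gives $\mathbb E[\omega Y]\le\mathrm{CVaR}_\delta[Y]$. The weight

$$\omega_0=\frac1{1-\delta}\Big(\mathbf 1_{\{c^*>q^*\}}+\frac{p_+-\delta}p\,\mathbf 1_A\Big)$$

is admissible and attains equality for $Y=c^*$. The convex function $f(x)=\mathbb E[\omega_0\tilde c(x,\xi)]$ thus satisfies $f\le\tilde Q$ and $f(x^*)=Q(x^*)$. Using $f(x^*+h)\ge2f(x^*)-f(x^*-h)$, we get

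$$|f(x)-Q(x^*)|\le C_0|h|^2.\tag{A.3}$$

In particular, $f$ is differentiable at $x^*$. It is the sum of a positive multiple of $\ell$ and another finite convex function, so $\partial\ell(x^*)$ is a singleton $\{a\}$. Subgradients of $\ell$ at $x$ then converge to $a$ as $x\to x^*$ (Rockafellar 1970, Corollary 24.5.1). Hence $\ell$ is strictly differentiable at $x^*$. It differs from $\mathbb E[c(x,\xi)\mid A]$ by a multiple of $|h|^2$, so the two gradients agree there.

It remains to check (3.3). Fix $x$, and let $\zeta=\operatorname{sign}(\tilde c(x,\xi)-\ell(x))$ and $s=s_0/(p(1-\delta))$, with $s_0$ as in Appendix A.2. On $A$, the weight $\omega_0$ is at distance at least $s$ from both $0$ and $(1-\delta)^{-1}$. Consequently

$$\omega=\omega_0+\tfrac s2\big(\zeta-\mathbb E[\zeta\mid A]\big)\mathbf 1_A$$

is admissible. By (A.3),

$$\tfrac s2\,\mathbb E\big[|\tilde c(x,\xi)-\ell(x)|\mathbf 1_A\big]=\mathbb E[\omega\,\tilde c(x,\xi)]-f(x)\le\tilde Q(x)-f(x)\le2C_0|h|^2.$$

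Since $\mathbb E|\tilde c-c|=|h|^2\,\mathbb E\lambda$, Markov's inequality gives (3.3). ∎

### A.4 Proof of Corollary 3.5

**Part 1.** Uniform integrability gives $\mathrm{MSE}=O(r_n^2)$, $\mathrm{MAD}=O(r_n)$, and $T_r=o(r_n^2)$ for each fixed $r$. Under a Skorokhod coupling it also gives $Z_n\to Z$ in $L^2$, so the first two moments and $W(a\cdot Z_n)$ converge. Moreover, $W(a\cdot X_n)=r_nW(a\cdot Z_n)$. Divide (3.1) and (3.2) by $r_n^2$ and (3.4) by $r_n$. Let $n\to\infty$ and then $\eta\downarrow0$.

**Part 2.** Assumption 2.1, boundedness and well separation give $Q(x)-Q(x^*)\asymp|h|^2$ on $\mathcal X$. Hence $\mathrm{PS}\asymp\mathrm{MSE}$, and the smooth claim follows from (3.2).

If $d=1$ and $a\neq0$, then $W(aX)\asymp\mathrm{MAD}$. With $\eta$ small, (3.4) gives

$$\mathrm{SR}\le C(\mathrm{MAD}+\mathrm{MSE}),\qquad \mathrm{MAD}\le C(\mathrm{SR}+\mathrm{MSE}).$$

Together with $\mathrm{PS}\asymp\mathrm{MSE}$ and $\mathrm{SR}\ge0$, these prove (3.5). ∎

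## Appendix B. Optimal rates

Throughout, $k=\lfloor\log_2n\rfloor$ when $n$ is given, and $|E|$ denotes the Lebesgue measure of a set $E$. All upper bounds come from Lemma B.1 and all lower bounds from Lemma B.2.

### B.1 The regret of rounding

**Lemma B.1.** *Suppose $n\varepsilon_n/\log n\to\infty$ and $F\in\mathcal F$. For any offsets $u_n$, rounded SAA has $\mathcal R_n=O(\sqrt{\varepsilon_n})$. Moreover, there is $\Lambda=\Lambda(F)>0$ such that, along the sample sizes with*

$$\operatorname{dist}(x_F^*,\,u_n+\sigma_k\mathbb Z)>\Lambda w_k,\tag{B.1}$$

*we have $\mathcal R_n=O(\varepsilon_n)$, $\mathrm{SR}=O(1/n)$ and $\mathrm{SR}/\mathrm{PS}=O(1/\log n)$.*

*Proof.* We have $\sigma_k^2\le\varepsilon_n$, and the hypothesis gives $w_k/\sigma_k\to0$.

Choose $\Lambda_0$ with $\mathbb P(|x_m^{\rm SAA}-x^*|>\Lambda_0/\sqrt m)\le1/4$ for all large $m$. By Hoeffding's inequality, at least half of the batches have an error this large with probability at most $e^{-(8k+1)/8}$. This is at most $1/n$ for $k\ge3$. The batch size has order $w_k^{-2}$, so for some $\Lambda>0$ and all large $n$,

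$$\mathbb P(|y_n-x^*|>\Lambda w_k)\le1/n.$$

On the complementary event, the rounded point is within $\sigma_k+\Lambda w_k$ of the interior point $x^*$, and so it is feasible for large $n$. Since $\mathcal X$ is bounded,

$$\mathrm{MSE}=O(\sigma_k^2+1/n)=O(\varepsilon_n).$$

As $\mathrm{MAD}\le\sqrt{\mathrm{MSE}}$, equation (3.5) gives $\mathcal R_n=O(\sqrt{\varepsilon_n})$.

Under (B.1), with probability at least $1-1/n$ the action equals the nonrandom point $z_n$ obtained by rounding $x^*$ down. By Assumption 2.1, $\mathbb E|c(X,\xi)-c(z_n,\xi)|=O(1/n)$. A constant action has zero premium, so the $L^1$-Lipschitz property gives $\mathrm{SR}=O(1/n)$.

Finally, $|z_n-x^*|>\Lambda w_k$. Hence $\mathrm{PS}\asymp\mathrm{MSE}$ is $O(\varepsilon_n)$ and is at least a constant times $w_k^2\asymp n^{-1}\log n$. ∎

### B.2 Intervals of large regret

Fix a regular path and a policy. Let $S_n(\theta)$ be the value of $\mathrm{MSE}+\mathrm{MAD}$ for its action under $F_\theta$. By (3.5),

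$$\mathcal R_n(\pi,F_\theta)\ge c_\theta\,S_n(\theta),$$

where $c_\theta>0$ does not depend on $n$. Each lower bound in Section 4 is unaffected by such a factor, so it suffices to prove it for $S_n$. No uniformity of $c_\theta$ is needed.

**Lemma B.2.** *Let $0<\varepsilon\le1$ and $w>0$ satisfy $8\varepsilon\,e^{4\kappa nw^2}<w$. Then every subinterval of $\Theta$ of length $8\sqrt\varepsilon+5w$ contains an open interval of length $w$ on which $S_n>\varepsilon$.*

*Proof.* Call $\theta$ *good* if $S_n(\theta)\le\varepsilon$. Let $z_\theta$ be a median of the action $X$ under $F_\theta$. For good $\theta$,

$$|z_\theta-\theta|\le\mathbb E_\theta|X-z_\theta|+\mathbb E_\theta|X-\theta|\le\varepsilon+\sqrt\varepsilon\le2\sqrt\varepsilon.$$

For probability measures $P$ and $P'$, Cauchy–Schwarz gives $\big(\int\sqrt{dP\,dP'}\big)^2\le2\int\min(dP,dP')$. By (4.1), the measure $\min(F_\theta^{\otimes n},F_{\theta'}^{\otimes n})$ therefore has mass at least $\frac12e^{-\kappa n(\theta-\theta')^2}$. Integrate the inequality $|z_\theta-z_{\theta'}|\le|x-z_\theta|+|x-z_{\theta'}|$ against the policy kernel and this measure. The result is

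$$\tfrac12e^{-\kappa n(\theta-\theta')^2}\,|z_\theta-z_{\theta'}|\le\mathbb E_\theta|X-z_\theta|+\mathbb E_{\theta'}|X-z_{\theta'}|.\tag{B.2}$$

So two good points at distance at most $2w$ have $|z_\theta-z_{\theta'}|\le4\varepsilon e^{4\kappa nw^2}<w/2$.

The given subinterval contains $m$ consecutive open cells of length $w$, where $mw\ge8\sqrt\varepsilon+4w$. Suppose the $i$th cell contains a good point $\theta_i$ for every $i$. Summing the last bound gives $|z_{\theta_m}-z_{\theta_1}|<mw/2$. On the other hand,

$$z_{\theta_m}-z_{\theta_1}\ge(m-2)w-4\sqrt\varepsilon\ge mw/2.$$

This is a contradiction, so some cell contains no good point. ∎

In the remaining proofs, $b>0$ is defined by $e^{4\kappa b^2}=2^{1/8}$.

### B.3 Proof of Theorem 4.3

Since $\varepsilon_n$ is monotone, the terms of $\Sigma$ with $2^k\le n<2^{k+1}$ sum to a quantity between constant multiples of $w_k/\sqrt{\varepsilon_{2^k}}$ and $w_k/\sqrt{\varepsilon_{2^{k+1}}}$. As $w_{k+1}\asymp w_k$,

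$$\Sigma<\infty\iff\sum_k\frac{w_k}{\sqrt{\varepsilon_{2^k}}}<\infty\iff\sum_k\frac{w_k}{\sigma_k}<\infty.\tag{B.3}$$

**Convergence.** Here $w_k/\sigma_k\to0$, which implies $n\varepsilon_n/\log n\to\infty$. Define

$$\mathcal N=\bigcup_{\Lambda=1}^\infty\ \limsup_{k\to\infty}\ \{x:\operatorname{dist}(x,\sigma_k\mathbb Z)\le\Lambda w_k\}.\tag{B.4}$$

Within a bounded interval, the $k$th set is covered by $O(1/\sigma_k)$ intervals of length $2\Lambda w_k$. By (B.3) and the Borel–Cantelli lemma, $\mathcal N$ is null. If $x_F^*\notin\mathcal N$, then (B.1) holds for all large $n$. Lemma B.1 gives all the stated bounds.

A rational $i/j$ that is not dyadic is at distance at least $\sigma_k/j$ from $\sigma_k\mathbb Z$ once $\sigma_k\le1$. Since $\sigma_k/w_k\to\infty$, it lies outside $\mathcal N$.

**Divergence: the sets at each scale.** Let $\mathcal K=\{k:\varepsilon_{2^k}\le2^{-3k/4}\}$. For $k\notin\mathcal K$, we have $w_k/\sqrt{\varepsilon_{2^k}}\le\sqrt k\,2^{-k/8}$, which is summable. The middle series in (B.3) therefore diverges along $\mathcal K$.

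Fix an integer $M\geq1$. For large $k\in\mathcal K$, Lemma B.2 applies with $n=2^k$, $\varepsilon=M\varepsilon_{2^k}$ and $w=bw_k$, because

$$8\varepsilon\,e^{4\kappa nw^2}\le8M2^{-5k/8}<bw_k.$$

Put $L_k=8\sqrt{M\varepsilon_{2^k}}+5bw_k$ and $\mu_k=bw_k/L_k$. Discard finitely many indices from $\mathcal K$ so that the lemma applies and $L_k\le|\Theta|$ throughout. We have $L_k\to0$. Also $\sum_{k\in\mathcal K}\mu_k=\infty$, since $\mu_k$ is at least a constant times $\min\{1,w_k/\sqrt{\varepsilon_{2^k}}\}$.

Place $\lfloor|\Theta|/L_k\rfloor$ consecutive cells of length $L_k$ in $\Theta$. In each cell choose an interval of length $bw_k$ on which $S_{2^k}>M\varepsilon_{2^k}$. Let $E_k$ be the union of these intervals. With $P$ the uniform distribution on $\Theta$, we have $P(E_k)\le\mu_k$ and $P(E_k)/\mu_k\to1$.

**Divergence: overlaps between scales.** For $j<k$ in $\mathcal K$, each interval of $E_j$ meets at most $bw_j/L_k+2$ cells of level $k$. Hence

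$$P(E_j\cap E_k)\le\frac1{L_j}\Big(\frac{bw_j}{L_k}+2\Big)bw_k=\mu_j\mu_k+2\mu_j\frac{w_k}{w_j}.$$

Moreover, $\sum_{k>j}w_k/w_j\le\sum_{i\ge1}\sqrt{(1+i)2^{-i}}<\infty$, uniformly in $j$. Let $D_m=\sum_{k\le m}\mu_k$, with all sums taken over $\mathcal K$. Then

$$\sum_{k\le m}P(E_k)\sim D_m\to\infty,\qquad\sum_{j,k\le m}P(E_j\cap E_k)\le D_m^2+O(D_m).$$

The inequality of Kochen and Stone (1964) states that, when $\sum_kP(E_k)=\infty$,

$$P\big(\limsup_kE_k\big)\ge\limsup_m\frac{\big(\sum_{k\le m}P(E_k)\big)^2}{\sum_{j,k\le m}P(E_j\cap E_k)}.$$

It gives $P(\limsup_kE_k)=1$. Thus $\limsup_nS_n(\theta)/\varepsilon_n\ge M$ for almost every $\theta$. Intersecting over $M$ completes the proof. ∎

### B.4 Proof of Theorem 4.4

**Part 1.** Apply Lemma B.2 with $w=n^{-1/2}$ and $\varepsilon=e^{-4\kappa}n^{-1/2}/9$. The interior $U_n$ of $\{S_n>\varepsilon\}$ meets every subinterval of $\Theta$ of length $8\sqrt\varepsilon+5w$, and this length tends to zero. Hence $\bigcup_{n\ge m}U_n$ is open and dense for each $m$. On the intersection of these sets, $\limsup_n\sqrt n\,S_n\ge e^{-4\kappa}/9$.

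**Part 2: upper bound.** For $\varepsilon_n=n^{-\beta}$, we have $\Sigma<\infty$ and $\sigma_k\asymp2^{-\beta k/2}$. If $s>\beta$, then $\sum_k\sigma_k^{-1}w_k^s<\infty$. The covers described after (B.4) show that $\mathcal N$ has $s$-dimensional Hausdorff measure zero. Thus $\dim_H\mathcal N\le\beta$, and Theorem 4.3 gives regret $O(n^{-\beta})$ outside $\mathcal N$.

**Part 2: lower bound.** We use the following estimate (Falconer 2003, Example 4.6). Let $K_0\supset K_1\supset\cdots$ be finite unions of disjoint closed intervals whose lengths tend to zero. Suppose each interval of $K_{j-1}$ contains $m_j\ge2$ intervals of $K_j$, separated by gaps of at least $L_j$, where $L_j$ is strictly decreasing. Then

$$\dim_H\bigcap_jK_j\ge\liminf_j\frac{\log(m_1\cdots m_{j-1})}{-\log(m_jL_j)}.\tag{B.5}$$

Since $\beta>1/2$, Lemma B.2 applies for large $n$ with $\varepsilon=n^{-\beta}\log n$ and $w=n^{-1/2}$. For a sequence $n_j$ of such sample sizes, set $l_0=|\Theta|$ and

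$$l_j=\tfrac12n_j^{-1/2},\qquad L_j=8\sqrt{n_j^{-\beta}\log n_j}+5n_j^{-1/2},\qquad m_j=\Big\lfloor\frac{l_{j-1}}{2L_j}\Big\rfloor.$$

Let $n_j$ grow fast enough that $m_j\ge2$, $L_j$ strictly decreases, and $\log n_{j-1}/\log n_j\to0$.

Start from $K_0=\Theta$. Each interval of $K_{j-1}$ has length $l_{j-1}$, so it contains $m_j$ cells of length $L_j$ separated by gaps of length $L_j$. In each cell choose a closed interval of length $l_j$ on which $S_{n_j}>n_j^{-\beta}\log n_j$. These intervals form $K_j$. On $\bigcap_jK_j$, the sequence $n^\beta S_n$ is unbounded.

Since $m_jL_j\asymp l_{j-1}$ and $L_j=n_j^{-\beta/2+o(1)}$,

$$-\log(m_jL_j)\sim\tfrac12\log n_{j-1},\qquad\log m_{j-1}\sim\tfrac\beta2\log n_{j-1}.$$

The right side of (B.5) is therefore at least $\beta$. ∎

### B.5 Proof of Theorem 4.5

**Part 1.** As $n$ ranges over $[2^k,2^{k+1})$, the offsets $u_n$ are $2^k$ equally spaced points of the circle $\mathbb R/\sigma_k\mathbb Z$. Condition (B.1) fails only for offsets in an arc of length $2\Lambda w_k$. It thus fails for at most

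$$2^{k+1}\Lambda w_k/\sigma_k+1=o(2^k)$$

sample sizes in this block. The failures have density zero, and Lemma B.1 applies to the remaining sample sizes.

**Part 2.** Fix an integer $M\ge1$. Take $\varepsilon=Mn^{-1}\log n$ and $w=b\sqrt{n^{-1}\log n}$. Then $e^{4\kappa nw^2}\le n^{1/8}$, so Lemma B.2 applies for large $n$. Let $U_n$ be the interior of $\{S_n>\varepsilon\}$. Dividing an interval $J\subseteq\Theta$ into cells of length $8\sqrt\varepsilon+5w$ gives

$$\liminf_n|U_n\cap J|\ge\mu|J|,\qquad\mu=\frac b{8\sqrt M+5b}>0.$$

Let $D(\theta)=\limsup_m m^{-1}\sum_{n\le m}\mathbf 1_{U_n}(\theta)$. The reverse Fatou lemma gives $\int_JD\ge\mu|J|$ for every interval $J\subseteq\Theta$. By Lebesgue's differentiation theorem, $D\ge\mu$ almost everywhere. So for almost every $\theta$, the set $\{n:S_n(\theta)>Mn^{-1}\log n\}$ has positive upper density. Intersecting over $M$ proves the claim. ∎
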